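# Only the Survivors Count: Finding Unexpected Patterns Without a Union Bound over the Search Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling algorithms for pattern discovery guard against chance findings by dividing an error probability among the candidates. The AprioriBNS algorithm of Jaroszewicz and Scheffer divides it only among the candidates that the same data have not yet eliminated. We ask whether eliminated candidates can really be left out of the account. The resulting confidence intervals are invalid: they can fail with probability tending to one. The pruning principle is nevertheless sound. If only $M$ patterns have estimates above some level, and the leader clears that level by the Hoeffding margin for $M$ patterns, then the best pattern is among these $M$ with high confidence. This holds for every sample size $N$, any number of further patterns, any dependence between them, and after earlier eliminations. The margin is optimal up to an absolute constant times $1/\sqrt N$. We obtain a discovery algorithm whose sample size is governed by the observed number of near-ties rather than by the size of the search space.

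**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications – Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian Networks, Sequential Sampling, Rank Verification

## 1. INTRODUCTION

A pattern is unexpected when its frequency in a database differs from the probability that a Bayesian network assigns to it [11]. Both quantities can be estimated by sampling. But there are exponentially many patterns, and some of them will look unexpected by chance. The standard remedy is a union bound: with $K$ candidates, each is allowed an error probability of $\delta/K$. For itemsets, $\log K$ is proportional to the number of attributes.

AprioriBNS [10] does something bolder. In iteration $i$, it divides the error probability by the number $|H_i|$ of attribute sets *still under consideration*, while it keeps using the observations that eliminated the others. Its analysis applies the union bound to $H_i$ as though this collection were fixed [10, Equations 40–42]. However, a poor candidate survives precisely when it has been overestimated. This raises the question that we study: *does one have to pay for the candidates that the data have eliminated?*

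We show that the step in the analysis is wrong, but that the answer is no. In the simplest case, our result reads as follows. Let any number of $[0,1]$-valued scores be averaged over the same $N$ independent observations, and let $\hat\mu_{(1)}\ge\hat\mu_{(2)}\ge\dots$ be the sorted averages. Fix $M$. With probability at least $1-\delta$, if

$$\hat\mu_{(1)}-\hat\mu_{(M+1)}>\sqrt{\frac{\log(4M/\delta)}{2N}}+\sqrt{\frac{\log(4/\delta)}{2N}}+\frac4N, \tag{1}$$

then the score with the largest true mean is among the $M$ leaders. The total number of scores does not appear. The reason is that a candidate which reaches the top by being the luckiest of very many arrives there in a crowd.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents our algorithm and main results. In Section 5, we construct instances that refute the original confidence claim, show that our margin is sharp, and exhibit an unbounded saving. Section 6 concludes. All proofs are in the Appendix.

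## 2. RELATED WORK

Hoeffding races [15] and successive elimination [6] take a union bound over all initial candidates. The sequential samplers of [16, 10] let their bounds depend on the current pool. Hoeffding trees [5] compare only the best two attributes and assume that the others can be neglected. For criteria that are averages, Equation 1 with $M=1$ makes such an assumption unnecessary.

Several distribution-free methods reduce the price of poor candidates. They include shell bounds [14], local Rademacher complexities [13], and the zoom correction of Zrnic and Fithian [19]. The recent paper [21] gives finite-sample confidence sets for the best of many dependent bounded scores, based on pairwise variances or Rademacher complexity. All of these methods use information about the distant candidates as well. For instance, the zoom radius under marginal tail bounds solves an equation with one term per candidate. Equation 1 uses two order statistics and nothing else.

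The closest results are parametric. Gutmann and Maymin [7] showed that, for independent Gaussians, a test between winner and runner-up verifies the winner without any multiplicity correction. Hung and Fithian [9] extended this to a class of exponential families, and Sood [17] to Gaussian vectors with any known covariance. The paper [20] adapts inference on the winner of a Gaussian vector to an effective multiplicity that is read off the gaps below the maximum; it is close in spirit to our Theorem 3. A joint Gaussian approximation is not available when $\log K$ exceeds $N$, and our results need none.

Sample splitting also removes the dependence on $K$: one part of the data selects a rival and another part tests against it, as in the work of Kim and Ramdas [12]. Independence of $K$ is therefore not new in itself. To our knowledge, what is new is that it requires neither splitting nor a parametric model, survives repeated elimination on the same data, and costs nothing in the leading constant.

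The number of candidates within a margin of the leader is also the statistic behind the large margin mechanism of differential privacy [3]. That a large supremum brings many near-maxima is known for Gaussian fields as the multiple peaks phenomenon [2, 4]. The opposite tail, the probability of very small Gaussian gaps, is studied in [22]. Our proof borrows the exponential potential from online learning [1] and the hyperbolic cosine from balancing games [18].

## 3. PROBLEM SETTING

Let $X_1,X_2,\dots$ be independent, identically distributed observations. A *score* is a real function $f$ of one observation. We write $\mu(f)$ for its mean and $\hat\mu_N(f)$ for its average over $X_1,\dots,X_N$. We consider finitely many scores and assume that each satisfies

$$|f(X)-\mu(f)|\le b,\qquad \mathbb E\,e^{\theta(f(X)-\mu(f))}\le e^{\sigma^2\theta^2/2}\quad\text{for all real }\theta. \tag{2}$$

Nothing is assumed about their joint distribution. Scores are labeled, so two of them may coincide as functions. Logarithms are natural unless a base is shown.

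**Definition 1.** *The scores are partitioned into* hypotheses. *The interestingness of a hypothesis $I$ is $\mathcal I(I)=\max_{f\in I}\mu(f)$.*

This covers the setting of [10]. An observation consists of a record drawn uniformly, with replacement, from the database $D$, and an independent draw from the network $BN$. An attribute set $I$ has two scores for each $\mathbf i\in\mathrm{Dom}(I)$:

$$\pm\big(\mathbf 1[I=\mathbf i\text{ in the record}]-\mathbf 1[I=\mathbf i\text{ in the draw}]\big).$$

Then $\mathcal I(I)=\max_{\mathbf i}|P^D_I(\mathbf i)-P^{BN}_I(\mathbf i)|$. By Hoeffding's lemma [8], Equation 2 holds with $\sigma^2=1/2$ and $b=2$. For scores that range over an interval of length one, it holds with $\sigma^2=1/4$ and $b=1$. The latter case includes the variant in which $P^D$ is computed exactly.

**Definition 2** ([10]). *A collection $H^*$ of $n$ hypotheses is $\varepsilon$-optimal if no $I'\notin H^*$ has $\mathcal I(I')>\min_{I\in H^*}\mathcal I(I)+\varepsilon$.*

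Our task is to return an $\varepsilon$-optimal collection with probability at least $1-\delta$. In $O(\cdot)$ statements, we assume $\varepsilon\le1$ and $\delta\le1/2$.

## 4. DISCOVERY BY COUNTING SURVIVORS

Table 1 presents the SurvivorRace algorithm, and Table 2 the margins that it uses. The algorithm looks for a level $x$ that the champions clear by a sufficient margin. The margin depends only on how many scores lie above $x$. Hence it does not even count the scores that are about to be deleted.

**Table 1: SurvivorRace**

> **Input:** more than $n$ hypotheses, parameters $\varepsilon>0$ and $\delta$, and sample sizes $N_1<N_2<\dots$ fixed in advance.
>
> 1. **Let** $T$ be the set of all scores.
> 2. **For** $i=1,2,\dots$:
>
>    (a) **Extend** the sample to $N_i$ observations. Estimate each hypothesis by the largest $\hat\mu_{N_i}(f)$ among its scores in $T$, or by $-\infty$ if it has none.
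>
>    (b) **Let** $H^*$ contain the $n$ hypotheses with the largest estimates (the *champions*). Let $z$ be the smallest estimate in $H^*$, and $z'$ the largest estimate outside it.
>
>    (c) **Let** $m(x)=|\{f\in T:\hat\mu_{N_i}(f)>x\}|$. Call $x<z$ a *cut* if $z-x>R_i(m(x))$.
>
>    (d) **If** there is a cut $x\ge z'-\varepsilon$, **return** $H^*$.
>
>    (e) **Choose** any cut $x$ and delete from $T$ the scores with $\hat\mu_{N_i}(f)\le x-\varepsilon$.

**Table 2: Margins**

| Use | Definition |
|---|---|
| One comparison, $r\ge n\ge1$ | $E(N,r,n,\delta)=\sigma\sqrt{\frac{2\log(4r/\delta)}{N}}+\sigma\sqrt{\frac{2\log(4n/\delta)}{N}}+\frac{4b}{N}$ |
| Iteration $i$, with $m$ scores above the level | $R_i(m)=E\big(N_i,\,n2^j,\,n,\,\frac{\delta}{2i(i+1)j(j+1)}\big)$, where $j=\lfloor\log_2m\rfloor+1$ |

Our main result compares a set $G$ of good scores with an arbitrarily large set $B$ of scores that are no better. A member of $B$ may be discarded whenever it trails all of $G$.

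**Theorem 1.** *Fix integers $N,M,n\ge1$, a real $r\ge n$, and $\delta\in(0,1)$. Let $G$ be a set of $n$ scores, and let $B$ be a set of scores with $\mu(f)\le\mu(g)$ for all $f\in B$ and $g\in G$. Let $B=B_1\supseteq\dots\supseteq B_N$ be random sets such that $B_{s+1}$ is determined by $X_1,\dots,X_s$, and*

$$f\in B_s\setminus B_{s+1}\quad\text{implies}\quad\hat\mu_s(f)\le\min_{g\in G}\hat\mu_s(g).$$

*Then, with probability at least $1-\delta$, the following holds for all $x\ge\min_{g\in G}\hat\mu_N(g)$. If at most $M$ scores of $B_N$ have $\hat\mu_N(f)>x$, then fewer than $M/r$ scores of $B_N$ have*

$$\hat\mu_N(f)>x+E(N,r,n,\delta).$$

*In particular, for $r=M$ there is no such score.*

To obtain Equation 1, let $G$ consist of a best score, let $B$ be the set of all scores, discard nothing, and take $x=\hat\mu_{(M+1)}$ and $r=M$.

Taking $r=M/k$ gives more. A gap greater than $E(N,M/k,1,\delta)$ between ranks $k$ and $M+1$ also certifies that the best score is among the $M$ leaders. So *only the ratio of the two ranks matters*, and replicating every pattern many times does not enlarge this margin.

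**Theorem 2.** *SurvivorRace always terminates, and its output is $\varepsilon$-optimal with probability at least $1-\delta$. For attribute sets and $N_i=2^i$, there is an absolute constant $C$ such that it stops no later than the first iteration in which*

$$N_i\ge\frac{C}{\varepsilon^2}\Big(\log\frac{m(z-\varepsilon)}{\delta}+\log\log\frac3\varepsilon\Big). \tag{3}$$

The bound stated in [10] is $O(|Z|\varepsilon^{-2}\log\frac1\delta)$, where $Z$ is the set of attributes. Equation 3 involves only the number of scores observed above $z-\varepsilon$. In the worst case, this number is at most $2\prod_{A\in Z}(1+|\mathrm{Dom}(A)|)$.

The next statement concerns pruning alone. It answers our question for the rule that prompted it.

**Corollary 1.** *Fix $n$ most interesting hypotheses and a best score of each. Run steps (a) and (b) of Table 1. In iteration $i$, allow the deletion of any scores with estimate at most $x$, for any $x<z$ such that*

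$$z-x>2\sigma\sqrt{\frac{2}{N_i}\log\frac{16\,m(x)\,i(i+1)}{\delta}}+\frac{4b}{N_i}. \tag{4}$$

*With probability at least $1-\delta$, none of the $n$ fixed scores is ever deleted.*

Suppose that all attribute sets have the same domain size and are evaluated on the same observations, with batch sizes fixed in advance. Step 2d of AprioriBNS then uses the margin $2\sqrt{\log(3|T|\,i(i+1)/\delta)/N_i}$, where $|T|\ge m(x)$. By Corollary 1, this margin plus $8/N_i$ is valid with error probability at most $16\delta/3$.

We can also recover confidence intervals for the survivors that stand clear of the rest.

**Theorem 3.** *Fix $N$ and $M$. Consider at least $2M$ scores, none of them discarded, and let $v$ be the $2M$-th largest mean. Call $f$* isolated *if $\hat\mu_N(f)>\hat\mu_{(M+1)}+E(N,M,1,\delta)$. With probability at least $1-\delta$, every isolated score has $\mu(f)>v$. With probability at least $1-2\delta$, every isolated score has*

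$$|\hat\mu_N(f)-\mu(f)|\le\sigma\sqrt{2\log(4M/\delta)/N}.$$

No argument that uses only the tail bounds of the individual estimates can give this. Let $K\ge e^{2N}$ quantities be zero. Estimate a uniformly chosen one by 1 and the others by 0. Every estimate obeys Hoeffding's tail bound, and yet the leader is isolated and wrong by 1. Theorem 3 shows that averages over independent observations cannot behave in this way.

Finally, the initial set $T$ need not be listed. An itemset's estimated interestingness is at most the larger of its two sample frequencies [10, Lemma 1]. For a level $x>\varepsilon$, it therefore suffices to mine the itemsets whose frequency exceeds $x-\varepsilon$ in either sample. The sample has to be stored until the first deletion; after that, counts suffice. The running time can still be exponential.

## 5. CONSTRUCTED INSTANCES

We report no experiments. Instead, we answer three questions with explicit instances.

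The first is whether the argument of [10] could be kept. It rests on assumption (A1a): in every iteration $i$, every $I\in H_i$ is estimated to within its confidence radius. With $N$ draws from each source, the Hoeffding version of this radius is

$$\sqrt{\frac1N\log\frac{6\,|\mathrm{Dom}(I)|\,|H_i|\,i(i+1)}{\delta}}. \tag{5}$$

The probability of a violation is claimed there to be at most $\delta/3$.

**Proposition 1.** *Fix $\delta\in(0,1)$. Run AprioriBNS with Hoeffding bounds, $n=1$, and attribute sets restricted to cardinality one. Let the first batch have size $N$ and the second size 1, for both sources. There are networks and databases on which (A1a) fails with probability tending to one as $N\to\infty$.*

The second question is whether our margin can be reduced. It cannot be reduced by much, even when there are no eliminated candidates at all.

**Proposition 2.** *Let $M\ge n$ and $\delta\le1/20$. There are sets $G$ and $B$ of $n$ and $M$ scores, with values $\pm1$ and mean zero (so $\sigma=b=1$), such that for all large $N$, with probability greater than $\delta$,*

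$$\max_{f\in B}\hat\mu_N(f)-\min_{g\in G}\hat\mu_N(g)>\frac{\sqrt{2\log(M/\delta)}+\sqrt{2\log(n/\delta)}-14}{\sqrt N}.$$

Since $|B|=M$, the counting condition of Theorem 1 holds automatically here. So for large $N$, the margin $E(N,M,n,\delta)$ cannot be lowered by $18\sigma/\sqrt N$, whatever the values of $M$, $n$ and $\delta\le 1/20$. Up to this term, $M$ survivors of an arbitrarily large search cost the same as $M$ candidates named in advance.

The third question is how much can be saved.

**Proposition 3.** *Let $n=1$ and $\varepsilon<1$. For every $K\ge2$, there are a network and a database over $K+1$ binary attributes with the following properties. With probability at least $1-\delta$, SurvivorRace with $N_i=2^i$ stops after $O(\log\frac1\delta)$ observations, independently of $K$ and $\varepsilon$. AprioriBNS, with Hoeffding bounds and equal sampling rates, always draws more than $\log K$.*

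In this instance, SurvivorRace stops long before uniform convergence sets in, which takes order $K$ observations.

## 6. CONCLUSION

We asked whether a sampling algorithm has to pay for the candidates that it has eliminated. Our conclusions are as follows. (1) Confidence intervals that count only the survivors can fail with probability tending to one. (2) Pruning and stopping rules that count only the survivors are valid under arbitrary dependence between patterns. (3) The margin in the underlying inequality is, up to an additive $O(\sigma/\sqrt N)$, the best possible one for a search space that contains nothing but the survivors.

Our guarantees concern candidates that share one sample, inspected at sizes fixed in advance. AprioriBNS also starts larger attribute sets on later batches, chooses batch sizes adaptively, and offers normal approximations. We have neither proved nor refuted its output guarantee in that form.

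# APPENDIX

## A. PROOF OF THEOREM 1

We reveal the observations one at a time and follow the $L=2M$ scores with the largest forecast totals. The spread of this list can grow through the fluctuations of its $L$ members. All other scores can only enter near the bottom of the list, and such an entry cannot increase a spread that is already large. Section A.1 makes this precise for general processes, and Section A.2 applies it.

### A.1 The Leaders Stay Close Together

Fix $\lambda\ge\nu>0$. For $y\in\mathbb R^L$, define a soft maximum, a soft minimum, and the *spread*:

$$U(y)=\frac1\lambda\log\Big(\frac1L\sum_ke^{\lambda y_k}\Big),\qquad V(y)=-\frac1\nu\log\Big(\frac1L\sum_ke^{-\nu y_k}\Big),\qquad F=U-V.$$

The spread is symmetric in the coordinates and vanishes on constant vectors. Also, $V(y)\ge\min_ky_k$.

**Lemma 1.** *Let $c>0$, and let $y'$ arise from $y$ by raising some coordinates to values of at most $\min_ky_k+c$. Then $F(y')\le\max\{F(y),2c\}$.*

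*Proof.* Let $w$ lie on the segment from $y$ to $y'$, and let $k$ be a raised coordinate. Then $w_k\le\min_ly_l+c\le V(w)+c$. If $F(w)\ge2c$, it follows that $w_k-U(w)\le-c$, and therefore

$$L\,\partial_kF(w)=e^{\lambda(w_k-U(w))}-e^{\nu(V(w)-w_k)}\le e^{-\lambda c}-e^{-\nu c}\le0.$$

So $F$ is nonincreasing along the segment wherever its value is at least $2c$. ∎

Call a random variable $\xi$ *tame* if

$$|\xi|\le b,\qquad\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2},\qquad\mathbb Ee^{-\nu\xi}\le e^{\nu^2\sigma^2/2}.$$

Let $\kappa=(1/\lambda+1/\nu)^{-1}$ and $\rho=\kappa\sigma^2(\lambda+\nu)/2$.

**Lemma 2.** *Let $y$ be fixed, let $\xi_1,\dots,\xi_L$ be tame with any joint distribution, and put $\Delta=F(y+\xi)-F(y)$. Then $\mathbb Ee^{\kappa\Delta}\le e^\rho$ and $\mathbb Ee^{-\kappa\Delta}\le e^\rho$.*

*Proof.* For fixed probability vectors $p$ and $q$, let

$$S(p,q)=\frac1\lambda\log\sum_kp_ke^{\lambda\xi_k}+\frac1\nu\log\sum_kq_ke^{-\nu\xi_k}.$$

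Since $\kappa/\lambda+\kappa/\nu=1$, Hölder's inequality gives

$$\mathbb Ee^{\kappa S(p,q)}\le\Big(\sum_kp_k\mathbb Ee^{\lambda\xi_k}\Big)^{\kappa/\lambda}\Big(\sum_kq_k\mathbb Ee^{-\nu\xi_k}\Big)^{\kappa/\nu}\le e^\rho. \tag{6}$$

With $p_k\propto e^{\lambda y_k}$ and $q_k\propto e^{-\nu y_k}$, we have $\Delta=S(p,q)$. This proves the first claim.

By Jensen's inequality, $S(p,q)\ge\sum_k(p_k-q_k)\xi_k$ and $S(q,p)\ge\sum_k(q_k-p_k)\xi_k$. Adding the two shows that $-\Delta\le S(q,p)$. Equation 6, with $p$ and $q$ exchanged, proves the second claim. ∎

**Lemma 3.** *Let $(Y_s(j))_{0\le s\le N}$, for $j$ in a finite set $J_0$, be processes adapted to a filtration $(\mathcal F_s)$. Suppose that each increment $Y_{s+1}(j)-Y_s(j)$ is tame conditionally on $\mathcal F_s$. Let $J_0\supseteq J_1\supseteq\dots\supseteq J_N$, where $J_{s+1}$ is $\mathcal F_s$-measurable, and let $y_s$ list the $L$ largest values of $Y_s$ on $J_s$. Assume that $y_0$ is a constant vector and that $J_{s+1}$ always contains $L$ indices that carry the values $y_s$. Then, with probability at least $1-\delta$,*

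$$F(y_N)\le4b+\frac{N\sigma^2(\lambda+\nu)}2+\Big(\frac1\lambda+\frac1\nu\Big)\log\frac2\delta. \tag{7}$$

*Proof.* Condition on $\mathcal F_s$. Choose $L$ indices $\Lambda\subseteq J_{s+1}$ that carry $y_s$, breaking ties by a fixed order. Let $\xi$ be the vector of their next increments.

Up to order, $y_{s+1}$ arises from $y_s+\xi$ by replacing some entries with larger values that belong to indices in $J_{s+1}\setminus\Lambda$. Such an index had a value of at most $\min_k y_{s,k}$ at time $s$. Its new value is therefore at most

$$\min_ky_{s,k}+b\le\min_k(y_s+\xi)_k+2b.$$

Lemma 1 with $c=2b$ yields $F(y_{s+1})\le\max\{F(y_s)+\Delta,4b\}$, where $\Delta=F(y_s+\xi)-F(y_s)$.

Put $a_s=\max\{F(y_s)-4b,0\}$. We have shown that $0\le a_{s+1}\le\max\{a_s+\Delta,0\}\le|a_s+\Delta|$. By Lemma 2,

$$\mathbb E[\cosh(\kappa a_{s+1})\mid\mathcal F_s]\le\mathbb E[\cosh(\kappa a_s+\kappa\Delta)\mid\mathcal F_s]\le e^\rho\cosh(\kappa a_s).$$

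Since $a_0=0$, we obtain $\mathbb Ee^{\kappa a_N}\le2\,\mathbb E\cosh(\kappa a_N)\le2e^{N\rho}$. By Markov's inequality, $a_N\le(N\rho+\log(2/\delta))/\kappa$ with probability at least $1-\delta$. This implies Equation 7. ∎

### A.2 A Small Spread Bounds the Gap

From now on, let

$$L=2M,\qquad\lambda=\sqrt{\frac{2\log(4r/\delta)}{N\sigma^2}},\qquad\nu=\sqrt{\frac{2\log(4n/\delta)}{N\sigma^2}}.$$

We have $\lambda\ge\nu$ because $r\ge n$. Writing $E$ for $E(N,r,n,\delta)$, substitution shows that

$$NE=4b+\frac{N\sigma^2(\lambda+\nu)}2+\frac{\log(4r/\delta)}\lambda+\frac{\log(4n/\delta)}\nu. \tag{8}$$

**Lemma 4.** *Suppose that $y_N$ satisfies Equation 7 and that at most $M$ of its entries exceed $Nx+(\log n)/\nu$. Then fewer than $M/r$ entries exceed $N(x+E)$.*

*Proof.* At least half of the entries are at most $Nx+(\log n)/\nu$, so $V(y_N)\le Nx+\log(2n)/\nu$. If at least $M/r$ entries exceeded $N(x+E)$, we would have $U(y_N)>N(x+E)-\log(2r)/\lambda$. Then

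$$F(y_N)>NE-\frac{\log(2r)}\lambda-\frac{\log(2n)}\nu.$$

By Equation 8, the right-hand side equals the bound in Equation 7, a contradiction. ∎

*Proof of Theorem 1.* Let $\mathcal F_s$ be generated by $X_1,\dots,X_s$. Define the *forecast* of a score and the *floor* by

$$\pi_s(f)=\sum_{t\le s}f(X_t)+(N-s)\mu(f),\qquad\phi_s=-\frac1\nu\log\Big(\frac1n\sum_{g\in G}e^{-\nu\pi_s(g)}\Big).$$

They satisfy

$$\min_{g\in G}\pi_s(g)\le\phi_s\le\min_{g\in G}\pi_s(g)+\frac{\log n}\nu. \tag{9}$$

We apply Lemma 3 to the forecasts of $B$ together with $L$ copies of the floor. The set $J_s$ consists of $B_s$ and these copies, with $B_0=B$. There are three conditions to check.

*Tame increments.* The increment of $\pi(f)$ is $\xi_f=f(X_{s+1})-\mu(f)$, which is tame by Equation 2. The increment of the floor is $\zeta=-\frac1\nu\log\sum_gw_ge^{-\nu\xi_g}$, for an $\mathcal F_s$-measurable probability vector $w$. Clearly $|\zeta|\le b$ and $e^{-\nu\zeta}=\sum_gw_ge^{-\nu\xi_g}$. Jensen's inequality gives $\zeta\le\sum_gw_g\xi_g$, and hence $e^{\lambda\zeta}\le\sum_gw_ge^{\lambda\xi_g}$. Taking conditional expectations shows that $\zeta$ is tame.

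*Constant start.* By Equation 9, $\pi_0(f)=N\mu(f)\le\phi_0$ for all $f\in B$. So $y_0=(\phi_0,\dots,\phi_0)$.

*Harmless deletions.* Let $f\in B_s\setminus B_{s+1}$. For every $g\in G$, both $\hat\mu_s(f)\le\hat\mu_s(g)$ and $\mu(f)\le\mu(g)$. Thus $\pi_s(f)\le\pi_s(g)$, and so $\pi_s(f)\le\phi_s$. Since $L$ copies of the floor remain, deleting such scores does not change the $L$ largest values.

Equation 7 therefore holds with probability at least $1-\delta$. Assume that it does, and let $x\ge\min_{g\in G}\hat\mu_N(g)$. We have $\pi_N(f)=N\hat\mu_N(f)$ and, by Equation 9, $\phi_N\le Nx+(\log n)/\nu$. If at most $M$ scores of $B_N$ have estimates above $x$, Lemma 4 applies. Suppose that $k$ scores of $B_N$ have estimates above $x+E$. Then $k\le M\le L$, so at least $k$ entries of $y_N$ exceed $N(x+E)$. Hence $k<M/r$. ∎

## B. PROOFS OF THE CONSEQUENCES

Let $I_1,\dots,I_n$ be most interesting hypotheses, in decreasing order, and let $g_k\in I_k$ satisfy $\mu(g_k)=\mathcal I(I_k)$. In every iteration, at least one champion is not among $I_1,\dots,I_{n-1}$. Consequently,

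$$\text{some }f\in T\text{ has }\hat\mu_{N_i}(f)\ge z\text{ and }\mu(f)\le\mathcal I(I_n). \tag{10}$$

### B.1 SurvivorRace Returns an ε-Optimal Collection

*Proof of Theorem 2.* Call a deletion step *safe* if every deleted $f$ has $\hat\mu(f)+\varepsilon<\min_k\hat\mu(g_k)$ at that time.

For each $k\le n$ and $\beta\in\{0,\varepsilon\}$, consider

$$G=\{g_k\},\qquad B=\{f+\beta:\mu(f)+\beta\le\mu(g_k)\}.$$

Let the sets $B_s$ follow the deletions of the algorithm up to, but not including, its first unsafe step. From then on, and after termination, let them stay constant. These sets meet the conditions of Theorem 1.

For all $i,j\ge1$, apply that theorem with $N=N_i$, $M=r=2^j$, and error probability $\delta/(2n\,i(i+1)j(j+1))$. The resulting margin equals $R_i(m)$ for $2^{j-1}\le m<2^j$. The error probabilities sum to $\delta$ over $k,\beta,i,j$. Assume that all the conclusions hold.

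*Every step is safe.* Suppose that all steps before iteration $i$ were safe. Then $g_1,\dots,g_n\in T$. Let $x$ be a cut. If $x\ge\hat\mu_{N_i}(g_k)$ for some $k$, we apply the conclusion for $k$ and $\beta=0$ to the score in Equation 10. This gives $z\le x+R_i(m(x))$, contradicting the definition of a cut. So $x<\min_k\hat\mu_{N_i}(g_k)$, and step (e) is safe.

*The output is $\varepsilon$-optimal.* Let the algorithm stop with a cut $x\ge z'-\varepsilon$. Suppose that $\mathcal I(I')>\mathcal I(I)+\varepsilon$ for some $I\in H^*$ and $I'\notin H^*$.

We may take $I'=I_k$ for some $k$. Indeed, if $I'$ is none of the $I_k$, then all of them are at least as interesting as $I'$. In that case $I$ is none of them either, so one of them is missing from $H^*$.

Since $g_k\in T$ and $I_k\notin H^*$, we have $\hat\mu_{N_i}(g_k)\le z'\le x+\varepsilon$. We use the conclusion for $k$ and $\beta=\varepsilon$ at the level $x+\varepsilon$. At most $m(x)$ of the remaining shifted scores exceed this level. The champion $I$ has a score $f\in T$ with $\hat\mu_{N_i}(f)\ge z$, and $f+\varepsilon\in B$. Hence $z+\varepsilon\le x+\varepsilon+R_i(m(x))$. Again, this contradicts the definition of a cut.

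*Termination.* The best remaining score of a champion is never deleted, so $z$ is always finite. If $R_i(m(z-\varepsilon))<\varepsilon$, then $z-\varepsilon$ is a cut that triggers step (d). For attribute sets and $m\ge n$, Table 2 gives $R_i(m)=O(\sqrt{\log(mi/\delta)/N_i})$. With $N_i=2^i$, this is below $\varepsilon$ under Equation 3. For any scores and any schedule, $m$ is bounded and $N_i\ge i$, so the margins tend to zero. ∎

### B.2 Pruning May Count Only the Survivors

*Proof of Corollary 1.* Take $G=\{g_1,\dots,g_n\}$ and $B=\{f:\mu(f)\le\mathcal I(I_n)\}$. Define safe steps and the sets $B_s$ as above, with $\varepsilon=0$. For all $i,j\ge1$, apply Theorem 1 with $N=N_i$, $M=r=n4^j$, and error probability $\delta_{ij}=2^{-j}\delta/(i(i+1))$. These probabilities sum to $\delta$.

For a level $x<z$, we have $m(x)\ge n$. Choose $j$ with $n4^{j-1}\le m(x)<n4^j$. The average of the two logarithms in $E(N_i,M,n,\delta_{ij})$ is

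$$\log\frac{4\sqrt{Mn}}{\delta_{ij}}=\log\frac{4n4^j\,i(i+1)}\delta\le\log\frac{16\,m(x)\,i(i+1)}\delta.$$

By concavity of the square root, this margin is at most the right-hand side of Equation 4. As in Section B.1, Equation 10 and induction on $i$ show that every permitted level satisfies $x<\min_k\hat\mu_{N_i}(g_k)$. So no $g_k$ is deleted. ∎

### B.3 Isolated Scores Are Estimated Accurately

*Proof of Theorem 3.* Use the parameters of Section A.2 with $r=M$ and $n=1$. Apply Lemma 3, without a floor or deletions, to

$$Y_s(f)=N\min\{\mu(f),v\}+\sum_{t\le s}\big(f(X_t)-\mu(f)\big).$$

The $2M$ largest initial values all equal $Nv$. Moreover, $Y_N(f)\le N\hat\mu_N(f)$, with equality if $\mu(f)\le v$. For $x=\hat\mu_{(M+1)}$, at most $M$ final values exceed $Nx$. By Lemma 4, with probability at least $1-\delta$ none exceeds $N(x+E)$. In that case, no score with $\mu(f)\le v$ is isolated.

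The scores with $\mu(f)>v$ form a fixed set of fewer than $2M$ elements. By Equation 2 and the Chernoff bound, each violates the stated interval with probability at most $\delta/(2M)$. A union bound over this set completes the proof. ∎

## C. PROOFS FOR THE INSTANCES

### C.1 The Original Confidence Claim Fails

*Proof of Proposition 1.* Take binary attributes $A_0,\dots,A_K$. In the network, $A_0=0$ and the other attributes are independent fair coins. The database consists of all $2^K$ records with $A_0=1$.

The estimate for $A_0$ is always 1. For $j\ge1$, the true interestingness of $A_j$ is 0. Its first estimate is $|W_j|/N$, where the $W_j$ are independent copies of $W=\mathrm{Bin}(2N,\frac12)-N$.

By Equation 5, the radius in the first iteration is $e_K=\sqrt{\log(24(K+1)/\delta)/N}$. Step 2d keeps $A_j$ exactly when $|W_j|\ge N(1-2e_K)$. Let $q_K$ be the probability of this event. Choose $K$ to be the least integer with $Kq_K\ge N$; in particular, $K\ge N$. For large $N$, three facts hold.

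(i) $e_K>1/3$. Otherwise $1-2e_K\ge e_K$, and Hoeffding's inequality gives $Kq_K\le2Ke^{-Ne_K^2}<1$.

(ii) $e_K\le0.45$. For $K'=\lceil e^{N/5}\rceil$, we have $e_{K'}\to\sqrt{0.2}<0.45$, and eventually $1-2e_{K'}<0.11$. By Stirling's formula, $q_{K'}\ge e^{-N/50}$ for large $N$. So $K'q_{K'}\ge N$, and $K\le K'$.

(iii) $Kq_K\le8N$. By (i), $2N(e_K-e_{K-1})\le6/K<1$. So the integer threshold for $|W|$ falls by at most one between $K-1$ and $K$. For $0\le a\le N/3+1$,

$$\frac{\Pr[W=a]}{\Pr[W=a+1]}=\frac{N+a+1}{N-a}\le3.$$

Hence $q_K\le4q_{K-1}$, and $Kq_K\le8(K-1)q_{K-1}<8N$.

The support pruning of step 2c removes nothing. Every estimated support is at least $1/2$, its radius is at least $e_K/\sqrt2$, and $1/2+e_K/\sqrt2>1-e_K$ by (i). The algorithm cannot stop in the first iteration, because its candidate set $C_1$ is not empty.

By (iii) and Chebyshev's inequality, with probability tending to one, between 1 and $9N$ of the attributes $A_1,\dots,A_K$ survive. The radius in the second iteration is then $O(\sqrt{\log(N/\delta)/N})$, which tends to zero. By (ii), each of these survivors still has an estimate of at least $(0.1N-1)/(N+1)$, while its true interestingness is 0. ∎

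### C.2 The Margin Is Sharp

*Proof of Proposition 2.* A standard normal $\Gamma$ satisfies

$$\Pr\big[\Gamma>\sqrt{2\log y}-2\big]\ge1/y\qquad\text{for }y\ge2. \tag{11}$$

To see this, let $u=\sqrt{2\log y}$. If $u\le2$, the probability is at least $1/2$. Otherwise, it is at least the normal density at $u-1$, which exceeds $e^{-u^2/2}$.

Put $a=\sqrt{2\log M}$, $a'=\sqrt{2\log n}$ and $t=\sqrt{2\log(1/\delta)}$. Let $\alpha=t/\sqrt{a^2+t^2}$ and $\alpha'=t/\sqrt{a'^2+t^2}$. An observation consists of independent signs: $\omega$ with mean 0, $\eta_1,\dots,\eta_M$ with mean $\alpha$, and $\eta'_1,\dots,\eta'_n$ with mean $\alpha'$. Let $B=\{\omega\eta_j\}$ and $G=\{-\omega\eta'_k\}$.

By the central limit theorem and a comparison of covariances, the estimates multiplied by $\sqrt N$ converge jointly in distribution to

$$\alpha\Gamma+\sqrt{1-\alpha^2}\,\Gamma_j\qquad\text{and}\qquad-\alpha'\Gamma-\sqrt{1-\alpha'^2}\,\Gamma'_k,$$

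where $\Gamma$, the $\Gamma_j$ and the $\Gamma'_k$ are independent standard normals.

Equation 11 with $y=2M$ shows that $\max_j\Gamma_j>a-2$ with probability at least $1-e^{-1/2}>1/3$. Likewise, $\max_k\Gamma'_k>a'-2$ with probability greater than $1/3$. With $y=1/(10\delta)$, it shows that $\Gamma>t-5$ with probability at least $10\delta$.

All three events occur together with probability at least $10\delta/9$. The limiting difference between the maximum over $B$ and the minimum over $G$ then exceeds

$$\alpha t+\sqrt{1-\alpha^2}\,a+\alpha't+\sqrt{1-\alpha'^2}\,a'-14=\sqrt{a^2+t^2}+\sqrt{a'^2+t^2}-14.$$

This strict inequality defines an open set, so its probability exceeds $\delta$ for all large $N$. ∎

### C.3 The Saving Is Unbounded

*Proof of Proposition 3.* Let $A_0=0$ in the network and $A_0=1$ in the database. In both, let $(A_1,\dots,A_K)$ be all zeros with probability $1/4$, all ones with probability $1/4$, and a uniformly random unit vector otherwise. A database of $4K$ records realizes this distribution, as does a network on a complete acyclic graph.

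With probability at least $1-4e^{-N/200}$, both constant vectors have frequency at least $1/5$ in both samples of size $N$. An itemset that mentions some $A_j$ with $j\ge1$ excludes one of these vectors, so its scores have estimates of at most $4/5$. Only two scores of $\{A_0\}$ lie above this level, and both always equal 1.

Thus $z=1$, $z'\le4/5$ and $m(4/5)=2$. Step (d) applies once $R_i(2)<1/5$. This condition and $4e^{-N_i/200}\le\delta$ both hold for some $N_i=O(\log\frac1\delta)$.

Now consider AprioriBNS while it has drawn at most $\log K$ observations. As long as nothing has been removed, $|H_i|>K$, and all its radii for interestingness are at least 1. No champion then has a positive lower confidence bound, so nothing is removed. Since $\varepsilon<1$, neither stopping rule applies. ∎

For the remark on uniform convergence in Section 5, let $N\to\infty$ with $N=o(K)$. Consider the itemset that sets to zero every $A_j$, $j\ge1$, whose unit vector is absent from the database sample. Its true interestingness is 0. Its two sample frequencies tend in probability to $3/4$ and $1/4$, so its estimate tends to $1/2$.
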